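# How many sensors replace an upper bound? Distributed order estimation for continuous-time stochastic systems with dithered inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study order estimation over a network of $N$ sensors for a continuous-time stochastic system with one output and $m$ inputs, when no upper bound on the order is known. The inputs carry independent Wiener dither, and each fusion step combines data from at least $\min\{N,m+2\}$ sensors. On a record of fixed length, the least squares fit of order $k$ improves on the true model by an amount of order $k^2$ if $N\le m$, of order $k\log k$ if $N=m+1$, and $O(k)$ if $N\ge m+2$. The upper bounds hold almost surely and the lower bounds in probability. For linear non-explosive closed loops, exact least squares, and penalty weights growing strictly between $\log t$ and $t$, we prove that the local information criterion, minimized over all orders, is strongly consistent if and only if $N\ge m+2$. For smaller networks with identical loops of this kind, we determine how fast the search range may grow. For arbitrary feedback after an initial dithered interval, a penalty quadratic in the order is strongly consistent under a cooperative excitation condition.

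**Keywords** Stochastic differential equations · Sensor networks · Order estimation · Unknown upper bound · Random analytic functions

## 1 Introduction

The order of a dynamical system is usually chosen by adding to the least squares error a penalty proportional to the number of parameters. This method rests on the principle that each superfluous parameter improves the fit by about the same small amount. With a known upper bound on the order, the principle is needed only for finitely many models. In practice such a bound is seldom available, and one must know whether the principle holds for all orders at once.

For discrete-time feedback systems, Chen and Guo in [1] proved strong consistency with a known bound. Huang and Guo in [2] replaced the bound by a slowly growing search range, and Gan and Liu in [3] treated both cases over sensor networks. For Markov chains, Csiszár and Shields in [4] showed that BIC needs no restriction on the range. In continuous time, Fasen and Kimmig in [5] studied information criteria for sampled ARMA processes. The closest work is that of Zhu, Liu and Hu [6]. They introduced a local information criterion (LIC) for continuously observed networks, with penalty $\xi(t)$ per unit of order, and proved its strong consistency under a known bound. They left the case of an unknown bound open.

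In this paper, we solve that problem for dithered inputs. The principle above turns out to be false in small networks, and cooperation restores it. Under the assumptions of Sect. 3, the results are as follows.

| Sensors | Overfit of order $k$ | Admissible search range $U(t)$ |
|---|---|---|
| $N\le m$ | $k^2$ | $U=o(\xi)$ |
| $N=m+1$ | $k\log k$ | $\log U=o(\xi)$ |
| $N\ge m+2$ | $O(k)$ | unlimited |

The middle column holds for every plant and every dithered feedback law (Theorem 9). Hence, for $N\le m+1$, every exact least squares criterion with a penalty linear in the order, including BIC, is almost surely unbounded below. The last column concerns linear non-explosive loops and $\log t\ll\xi(t)\ll t$. It is sharp for identical loops and exact least squares (Theorem 10). For the scalar input of [6], the threshold is therefore three sensors. Finally, a quadratic penalty removes the bound for general feedback under cooperative excitation (Theorem 11). A different benefit of many trajectories was found by Tu, Frostig and Soltanolkotabi in [7], where the critical number is proportional to the dimension. Here it does not depend on the order.

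The three regimes come from the Laplace transform of the noise, which is a random analytic matrix with $N$ rows and $m+1$ columns. Each point of the right half-plane where it lacks full column rank gives an unstable all-pass filter that stays quiet on the observed record and fits it unusually well. Every point has this property if $N\le m$, a discrete random set has it if $N=m+1$, and no point has it if $N\ge m+2$.

Such random zeros were studied in [8, 9], and the absence of zeros for generic tall transfer matrices in [10]. We also use Blaschke–Potapov factors [11], the method of mixtures [12], a $\bar\partial$ argument modelled on [13], and a density suggested by Ball's form of the Brascamp–Lieb inequality [14].

Section 2 states the problem, and Sect. 3 contains the analysis and the main results. Section 4 gives an example, and Sect. 5 concludes.

## 2 Problem formulation

### 2.1 Some notations and preliminaries

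Let $m\ge0$, $d=m+1$ and $Sf(t)=\int_0^tf(s)ds$. Unless stated otherwise, the norm of a function is that of $L^2[0,1]$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network, the closed loops and the fixed design parameters, but never on the variables $n,k,B$ introduced below. We use the following known facts.

**Lemma 1** [15] *If $f\not\equiv0$ is a real polynomial of degree at most $r$ in jointly Gaussian variables, or an $L^2$ limit of such polynomials, then $P(|f|\le\varepsilon E|f|)\le Cr\varepsilon^{1/r}$.*

**Lemma 2** [16, 17]

1. *Let $P$ be a vector polynomial of degree at most $k$ with $|P|\le1$ on $[-1,1]$. Then $|P'|\le k^2$ there, and $|P(x)|\le e^{kg(x)}$ on $\mathbb C$, where $g(x)=\log|x+\sqrt{x^2-1}|\ge0$. Here $g(x)\le\log(1+2|x|)$, $g\le\log4$ on $[-2,2]$, and $g(x)\le C|\mathrm{Im}\,x|$ for $|\mathrm{Re}\,x|\le0.95$.*
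2. *The orthonormal Legendre polynomials $e_l$ on $[0,1]$ satisfy*
$$\sum_{l<k}\Big|\int_0^1e_l(t)e^{-\mathrm i\omega t}dt\Big|^2\le C\rho_k(\omega),\qquad\rho_k(\omega)=\min\{1,k^2/\omega^2\}.$$

In part 2, Bessel's inequality bounds the sum by 1. The $l$th term equals $(2l+1)\pi|\omega|^{-1}J_{l+1/2}(|\omega|/2)^2$, and the Bessel function satisfies $J_\nu(x)^2\le2/(\pi\sqrt{x^2-\nu^2})$ for $x>\nu\ge1/2$ [17, §13.74].

### 2.2 Problem formulation

Sensor $i$ observes $z_i=(y_i,u_i^T)^T\in\mathbb R^d$, where
$$y_i=\sum_{l=1}^{\bar p}a_lS^ly_i+\sum_{l=1}^{\bar q}b_l^TS^lu_i+v_i,\qquad a_{\bar p}\ne0,\quad b_{\bar q}\ne0.\tag{1}$$
The order $(\bar p,\bar q)$ and the coefficient vector $\bar\theta$ are unknown. Put $\bar k=\bar p+\bar q$. If $m=0$, all input orders are read as zero.

Let $Z_i=(v_i,r_i^T)^T$ be independent standard $d$-dimensional Wiener processes with respect to a common filtration. Inputs are progressively measurable and locally square integrable. We call them *dithered on $[0,T]$* if $u_i=S\beta_i+r_i$ there, with $\beta_i$ progressively measurable and $\int_0^T|\beta_i|^2<\infty$ a.s.

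Let $\phi_i(t;p,q)$ collect $y_i,\dots,S^{p-1}y_i,u_i,\dots,S^{q-1}u_i$. Parameter vectors of different orders are compared after padding with zeros. At deterministic instants $0=t_0<t_1<\cdots$, the sensors average their least squares statistics with a matrix $\mathcal A=(a_{ij})$. At time $t_n$, sensor $i$ then holds
$$J_{n,i}(\theta)=\sum_{j=1}^N\int_0^{t_n}c_j(s)\big[(\theta^T\phi_j)^2ds-2\theta^T\phi_j\,dy_j\big],\tag{2}$$
where $c_j(s)=(\mathcal A^{n-l})_{ij}$ on $[t_l,t_{l+1})$. This is the objective of [6] without the formal term $\int(dy_j/ds)^2ds$, which is common to all models.

**Algorithm 1** (Distributed order estimation)

Fix $\lambda\ge0$, a deterministic weight $\xi(t)>0$, a deterministic range $U(t)\in\mathbb N\cup\{\infty\}$, and a penalty shape $\psi$ with $\psi(0)=0$.

*Step 1.* For each $(p,q)$, let $\theta_{n,i}(p,q)$ minimize $J_{n,i}(\theta)+\lambda|\theta|^2$ over vectors of order $(p,q)$.

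*Step 2.* Estimate the order by minimizing, over $p,q\le U(t_n)$,
$$\mathrm{LIC}_{n,i}(p,q)=J_{n,i}(\theta_{n,i}(p,q))+\psi(p+q)\,\xi(t_n).\tag{3}$$

The criterion of [6] has $\psi(k)=k$ and a constant range. For $\lambda>0$, Step 1 is the diffusion least squares algorithm of [6] with initial estimate $0$ and initial matrix $\lambda^{-1}I$. For $\lambda=0$ it is exact least squares.

We call Algorithm 1 *strongly consistent* if, almost surely and for every $i$, the pair $(\bar p,\bar q)$ is the unique minimizer for all large $n$ and $\theta_{n,i}(\bar p,\bar q)\to\bar\theta$.

It is convenient to view parameters as kernels. Let $\mathcal P_k$ be the space of $\mathbb R^d$-valued polynomials of degree less than $k$, which has dimension $\nu=dk$. Write
$$(\kappa*dz)(t)=\kappa(0)^Tz(t)+\int_0^t\kappa'(t-s)^Tz(s)ds.$$
A vector $\theta$ of order $(k,k)$ corresponds to the $\kappa\in\mathcal P_k$ with $\theta^T\phi_j=\kappa*dz_j$. Its entries are those of the vectors $\kappa^{(l)}(0)$. Define
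$$V(\kappa)=\sum_j\int_0^{t_n}c_j(\kappa*dz_j)^2ds,\qquad\ell(\kappa)=\sum_j\int_0^{t_n}c_j(\kappa*dz_j)\,dv_j-\tfrac12V(\kappa).\tag{4}$$
Then $J_{n,i}(\bar\theta+\theta)=J_{n,i}(\bar\theta)-2\ell(\kappa)$. The *overfit of order $k$* is
$$Q_{n,i}(k)=2\max_{\kappa\in\mathcal P_k}\ell(\kappa).\tag{5}$$
For $k\ge\bar k$ it equals $J_{n,i}(\bar\theta)-\min J_{n,i}$, with the minimum taken over order $(k,k)$. Finally, put
$$h(k)=\begin{cases}k,&N\le m,\\ \log(ek),&N=m+1,\\ 1,&N\ge m+2.\end{cases}\tag{6}$$

## 3 Convergence analysis of Algorithm 1

**Assumption 1** The matrix $\mathcal A$ is symmetric and stochastic, its diagonal is positive, and its graph is connected. Each row has at least $\min\{N,m+2\}$ positive entries. Moreover, $\inf_n(t_{n+1}-t_n)>0$.

**Remark 1** On any connected graph, the row condition is obtained by making $m+1$ rounds of exchange at each $t_n$. Since the entries of $\mathcal A^l$ converge geometrically to $1/N$, there is $a_*>0$ such that, uniformly in $n$,
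$$\sum_jc_j=1,\qquad\text{the total variation of }c_j\text{ is at most }C,\qquad c_j\ge a_*\text{ if }a_{ij}>0.\tag{7}$$

**Assumption 2** (Linear non-explosive loops) The inputs are generated by linear controllers such that $M_j(S)z_j=Z_j$. Here $M_j$ is a real $d\times d$ matrix polynomial whose first row gives (1), $M_j(0)=I$, and $\det M_j(z)\ne0$ for $\mathrm{Re}\,z>0$.

Such inputs are dithered on every interval. The controllers may differ between sensors and need not be known.

In Sects. 3.1 and 3.2 we fix $n$ and $i$, put $T=t_n$, and replace each signal $z(t)$ by $T^{-1/2}z(Tt)$ and each kernel $\kappa(t)$ by $T\kappa(Tt)$. This preserves $V$, $\ell$ and $Q$, and the record becomes $[0,1]$. We write $\hat Z_j(s)=\int_0^1e^{-st}dZ_j(t)$.

### 3.1 Lower bounds on the overfit

**Lemma 3** *Suppose that $z_j=Z_j$, that $N\le d$, and that (7) holds. For fixed $\lambda'\ge0$, let*
$$\Pi(\kappa)=\lambda'\sum_l|\kappa^{(l)}(0)|^2k^{-4(l+1)},\qquad Q^\circ(k)=\max_{\mathcal P_k}\,(2\ell-\Pi).$$
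*Then $P\big(Q^\circ(k)\le\varepsilon kh(k)\big)\le C\sqrt\varepsilon+C/h(k)$.*

*Proof* We may assume $R=k/10\ge2$. Let $\mathcal E$ denote any nonnegative random variable with $E\mathcal E\le Ck$. Put $\Psi_0=[\hat Z_1,\dots,\hat Z_N]$.

*Step 1: choice of poles.* We choose points $s_l$ in the half-disc $\{\mathrm{Re}\,s>0,\ |s|\le R/2\}$ such that $\sigma=2\sum_l\mathrm{Re}\,s_l$ satisfies
$$ckh(k)-\mathcal E\le\sigma\le R^2.\tag{8}$$
If $N<d$, take $\lfloor R\rfloor$ points, all equal to $R/2$.

If $N=d$, take the zeros of $\Delta=\det\Psi_0$ in the half-disc, with multiplicity. The entries of $\Psi_0(s)$ are independent and centered, so $E|\Delta(s)|^2=d!\,(\int_0^1e^{-2xt}dt)^d$, where $x=\mathrm{Re}\,s$. Lemma 1, applied to $|\Delta(s)|^2$, gives
$$E\Big|\log|R^{d/2}\Delta(s)|-\frac d2\log\frac R{1+x}\Big|\le C,\qquad x\ge0.$$
Let $\chi$ be smooth, supported in $|s|<1/2$, equal to 1 near 0, and between 0 and 1. Put $\varphi(s)=\max(x,0)\chi(s/R)$. Its Laplacian has total mass zero. It consists of the measure $\chi(\mathrm i\omega/R)d\omega$ on the imaginary axis and a density $O(1/R)$ on the half-disc. Green's formula therefore gives
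$$\pi\sigma\ge2\pi\sum_l\varphi(s_l)=\int\log|R^{d/2}\Delta|\,d(\nabla^2\varphi)\ge cR\log R-\mathcal E.$$
If $\sigma>R^2$, delete points until $R^2-R\le\sigma\le R^2$. This proves (8).

*Step 2: an unstable filter that returns to rest.* Recursively choose $g_l\in\mathbb C^d$ with $|g_l|^2=2\,\mathrm{Re}\,s_l$ and $g_l^*\Psi_{l-1}(s_l)=0$, and define the entire function
$$\Psi_l(s)=\Big(I+\frac{g_lg_l^*}{s-s_l}\Big)\Psi_{l-1}(s).$$
The choice is always possible if $N<d$. If $N=d$, it is possible because each step multiplies the determinant by $(s+\bar s_l)/(s-s_l)$.

Let $\mathsf B$ have rows $g_l^*$. Let $\mathsf A$ be lower triangular, with diagonal entries $s_l$ and entries $g_l^*g_{l'}$ for $l>l'$. Then $\mathsf A+\mathsf A^*=\mathsf B\mathsf B^*$ and $\mathrm{tr}\,\mathsf B\mathsf B^*=\sigma$. Define
$$dX_j=\mathsf AX_jdt+\mathsf B\,dZ_j,\qquad X_j(0)=0.$$
The $l$th row of $(s-\mathsf A)^{-1}\mathsf B\Psi_0$ is $g_l^*\Psi_{l-1}/(s-s_l)$, which is entire. Also,
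$$(s-\mathsf A)^{-1}\mathsf B\hat Z_j(s)=\int_0^1e^{-st}X_j\,dt+e^{-s}(s-\mathsf A)^{-1}X_j(1).$$
Thus $(s-\mathsf A)^{-1}X_j(1)$ is entire and vanishes at infinity. Hence $X_j(1)=0$ for all $j$.

*Step 3: its gain.* For a complex $d\times d$ kernel $K$, acting row by row, put
$$\mathcal G(K)=\sum_j\int_0^1c_j\big[2\,\mathrm{Re}(K*dZ_j)^TdZ_j-|K*dZ_j|^2dt\big].$$
In the stochastic integral, the term containing $K(0)$ is linear in $K(0)$, and the rest can be integrated by parts. So $\mathcal G$ is defined pathwise on $C^2[0,1]$, and
$$|\mathcal G(K)-\mathcal G(\tilde K)|\le\Theta\|K-\tilde K\|_{C^2}\big(1+\|K\|_{C^2}+\|\tilde K\|_{C^2}\big),\qquad E\Theta\le C.$$
Take $K(t)=-\mathsf B^*e^{\mathsf At}\mathsf B$, so that $K*dZ_j=-\mathsf B^*X_j$. For deterministic matrices with $\mathsf A+\mathsf A^*=\mathsf B\mathsf B^*$, Itô's formula gives $\mathcal G(K)=\sigma-\sum_j\int c_j\,d|X_j|^2$. Both sides are continuous in $(\mathsf A,\mathsf B)$. The identity therefore holds for all such pairs simultaneously, including our random pair. Since $X_j(0)=X_j(1)=0$,
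$$\mathcal G(K)=\sigma+\sum_j\sum_\tau\big(c_j(\tau)-c_j(\tau-)\big)|X_j(\tau)|^2,\tag{9}$$
where $\tau$ runs over the jump times of the weights.

*Step 4: polynomial approximation.* For $|s|=R$, expand $(s-\mathsf A)^{-1}$ about its diagonal part. Its $(l,l')$ entry, for $l>l'$, has modulus at most
$$(2/R)^2|g_l||g_{l'}|\prod_{l''}(1+2|g_{l''}|^2/R).$$
By (8), the resolvent has norm at most $6e^{2R}$. Cauchy's formula gives $\|\mathsf A^l\|\le6R^{l+1}e^{2R}$. Since $e^{2R}(eR/k)^k\le e^{-1.1k}$, the Taylor polynomial $\tilde K$ of $K$ of degree $k-1$ satisfies
$$\|K-\tilde K\|_{C^2}\le Ce^{-k},\qquad\|K\|_{C^2}\le Ce^{k/2}.\tag{10}$$

Next we bound $X_j(\tau)$. For a unit vector $u$, put $g(t)=\mathsf B^*e^{-\mathsf A^*t}u$. Because $X_j(1)=0$,
$$u^*X_j(\tau)=-\int_\tau^1g(t-\tau)^*dZ_j(t).$$
We have $|g|^2=-\frac d{dt}|e^{-\mathsf A^*t}u|^2$, so $\|g\|\le1$. As in (10), $g$ is within $Ce^{-k}$ in $C^1$ of a polynomial of degree less than $k$. Hence $|X_j(\tau)|^2$ is at most $C$ times the sum of $\sup|Z_j|^2$ and the squares of the first $dk$ Legendre coefficients of $dZ_j$ on $[\tau,1]$. This bound has mean at most $Ck$.

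By (7), (9) and (10),
$$\mathcal G(\mathrm{Re}\,\tilde K)\ge\mathcal G(\tilde K)\ge\sigma-\mathcal E.$$
Moreover, $\|\mathsf A\|\le R/2+\sigma\le k^2/2$. Thus the values of $\Pi$ on the rows of $\mathrm{Re}\,\tilde K$ sum to at most $2\lambda'$.

*Step 5: the output channel.* The form $V$ is a.s. positive definite, because no nontrivial linear combination of the components of $Z_i$ is continuously differentiable. Let $\mathbf b_l$ be the linear form $\kappa\mapsto\sum_j\int c_j(\kappa*dZ_j)\,dZ_{j,l}$, where $Z_{j,l}$ is the $l$th component of $Z_j$. Put
$$\mathbf Q=\big(\mathbf b_l^T(V+\Pi)^{-1}\mathbf b_{l'}\big)_{l,l'\le d}.$$
Then $Q^\circ(k)=\mathbf Q_{11}$. Maximizing row by row and using Step 4 gives $\mathrm{tr}\,\mathbf Q\ge ckh(k)-\mathcal E$.

A common rotation of the $Z_j$ conjugates $\mathbf Q$. So $(\mathbf Q_{11},\mathrm{tr}\,\mathbf Q)$ has the law of $(u^T\mathbf Qu,\mathrm{tr}\,\mathbf Q)$, where $u$ is an independent uniform unit vector. Projecting $u$ on a top eigenvector gives $P(\mathbf Q_{11}<\varepsilon\,\mathrm{tr}\,\mathbf Q)\le C\sqrt\varepsilon$. Markov's inequality for $\mathcal E$ finishes the proof. □

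### 3.2 Upper bounds on the overfit

The next lemma holds for arbitrary inputs and any fixed Euclidean structure on $\mathcal P_k$.

**Lemma 4** *Let $\varpi$ be a deterministic probability density on $\mathcal P_k$, and let $\Lambda\ge1$. Outside an event of probability $\Lambda^{-2}$, the following holds for every $A\ge0$. If $V>0$, $\log\det V\le A$, and*
$$-\log\varpi(\kappa)\le A+\nu\log(1+V(\kappa)/\nu)\quad\text{for all }\kappa,$$
*then $Q(k)\le C(A+k+\log\Lambda)$.*

*If instead $\log\det V\le A$ and $\{V\le1\}$ lies in a given deterministic set $\mathcal B$ of volume at most $e^A$, then $Q(k)\le C(A+k\log(2k)+\log\Lambda)$ outside an event of probability $\Lambda^{-2}$.*

*Proof* Since $c_j^2\le c_j$, we have $Ee^{\ell(\kappa)}\le1$. Thus $\mathcal M=\int e^\ell\varpi\le\Lambda^2$ outside an event of probability $\Lambda^{-2}$.

Let $E'$ denote integration over a Gaussian $\kappa$ centered at the maximizer of $\ell$, with covariance $V^{-1}$. Then
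$$\mathcal M=e^{Q/2}(2\pi)^{\nu/2}(\det V)^{-1/2}E'\varpi(\kappa),\qquad E'V(\kappa)=Q+\nu.$$
Jensen's inequality gives $Q\le2\log\mathcal M+3A+2\nu\log(2+Q/\nu)$. The last term is at most $Q/2+C\nu$, which proves the first assertion.

For the second, mix the uniform densities on $2^l\mathcal B$, $l\ge0$, with weights $2^{-l-1}$. This density satisfies the first hypothesis with $A+Ck\log(2k)$ in place of $A$. □

For the rest of this subsection, Assumptions 1 and 2 are in force. Let $I$ be a set of $\min\{N,d+1\}$ sensors $j$ with $a_{ij}>0$. Put
$$H_j(z)=\mathrm{adj}\,M_j(Tz),\qquad\delta_j(z)=\det M_j(Tz).$$
The polynomial $\delta_j$ is a product of factors $1+\mu Tz$ with $\mathrm{Re}\,\mu\ge0$. The inverse of such a factor has norm at most $1+2|\mu|T$, both at $z=S$ and at $z=1/s$ with $\mathrm{Re}\,s\ge1/2$. Hence there are constants $B_0\ge3$ and $C_0\ge1$ such that every $B\ge B_0(1+T)^{C_0}$ bounds the norms of $H_j^{\pm1}$, their transposes, and $\delta_j^{\pm1}$ at these arguments. Fix such a $B$.

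For $\kappa\in\mathcal P_k$, define $f_j=\delta_j(S)(\kappa*dz_j)=(H_j(S)^T\kappa)*dZ_j$. Then
$$a_*B^{-2}\sum_{j\in I}\|f_j\|^2\le V(\kappa)\le B^2\sum_{j=1}^N\|f_j\|^2.\tag{11}$$
If $Z_j$ is held constant after time 1, then $f_j$ continues as a polynomial in $t$. Taking Laplace transforms gives
$$\Xi(s)A_\kappa(1/s)=F(s)+e^{-s}G(1/s).\tag{12}$$
Here $\Xi(s)$ has rows $(H_j(1/s)\hat Z_j(s))^T$,
$$A_\kappa(z)=\sum_l\kappa^{(l)}(0)z^{l+1},\qquad F_j(s)=\int_0^1f_j(t)e^{-st}dt,$$
and each $G_j$ is a polynomial of degree at most $k+C$. A subscript $I$ selects the rows in $I$.

**Lemma 5** *Let $\Lambda=Bk$ and $k'=k+\log\Lambda$. There is a constant $C_1\ge1$ such that, outside an event of probability $C\Lambda^{-2}$, every $\kappa\in\mathcal P_k$ with $V(\kappa)\le1$ satisfies*
$$\|\kappa\|\le\Lambda^Ce^{Ck},\qquad|G_I(1/s)|\le\Lambda^C\exp\big(Ck'^2|\mathrm{Re}\,s|/|s|^2\big)\quad\text{for }|s|\ge C_1k'.\tag{13}$$

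*Proof* Put $r=\lceil\log\Lambda\rceil$ and $w=8(d+1)r$. Choose an integer $k_1\in[r,Ck']$ that bounds the degrees of $H_j^TA_\kappa$ and $G_j$. Put $\varepsilon=c_0/k_1$, where $c_0$ is a small constant chosen below.

Fix $j\in I$. The vectors $\zeta_l=\hat Z_j(2\pi\mathrm il)$, $l\ge1$, are independent standard complex Gaussian vectors, and $\zeta_{-l}=\bar\zeta_l$. For a polynomial $P=(P_1,P_2)$ with values in $\mathbb C^d\times\mathbb C$, call $|P_1(1/l)^T\zeta_l+P_2(1/l)|$ its *residual at the node $1/l$*. We claim that, outside an event of probability $C\Lambda^{-2}$, every $P$ of degree at most $k_1$ satisfies
$$\max_{[-\varepsilon,\varepsilon]}|P|\le\Lambda^C\times(\text{the supremum of its residuals}).\tag{14}$$

*Step 1: polynomials of degree less than $r$.* Put $\eta=16\varepsilon^2$. Each interval $[l\eta,(l+\frac12)\eta]\subset[-2\varepsilon,2\varepsilon]$, $l\in\mathbb Z$, contains a node; select one. A *window* consists of $w$ consecutive selected nodes of the same sign. There are at most $C\Lambda$ windows.

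In a given window, use the coordinate $x=(y-y_{\rm first})/(w\eta)$. Its nodes then lie in $[0,1]$ and are $1/(2w)$-separated. Normalize a polynomial $P$ of degree less than $r$ by $\max_{|x|\le2}|P|=1$. The Lagrange basis polynomials for any $r$ nodes have total modulus at most $(12w)^{r-1}/(r-1)!\le e^{12w}$ on $|x|\le2$. Hence $|P|\ge e^{-12w}$ at $w/2$ or more nodes.

By Lemma 1 and independence, the probability that all residuals of this $P$ in the window are at most $3e^w\delta$ is at most $(C\delta e^{13w})^{w/2}$. The normalized polynomials have a $\delta$-net of size $(3/\delta)^{w/4}$. Also, $|\zeta_l|\le e^w$ throughout the window, except with probability $wde^{-2w}$.

Take $\delta=e^{-C_2w}$, with $C_2$ large and independent of $c_0$. Outside an event of probability $C\Lambda e^{-w}\le C\Lambda^{-2}$, in every window, $|\zeta_l|\le e^w$ and every normalized polynomial has a residual of at least $\delta$.

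*Step 2: reduction to low degree.* Let $P\ne0$ have degree at most $k_1$, and let $y_0\in[-\varepsilon,\varepsilon]$. Put
$$\tilde P(y)=\big(1-(y-y_0)^2/\varepsilon^2\big)^{k_1}P(y).$$
Normalize $P$ so that the maximum of $|\tilde P|$ on $[y_0-\varepsilon,y_0+\varepsilon]$ is 1, attained at $y_*$. On the middle half of this interval, $|P|\le(4/3)^{k_1}$. By Lemma 2, $|P|\le(16/3)^{k_1}$ on the whole interval. This forces $|y_*-y_0|\le0.91\varepsilon$. Lemma 2 now gives
$$|\tilde P(y_*+z)|\le e^{Ck_1|z|/\varepsilon},\qquad z\in\mathbb C.$$

Take the window next to $y_*$ on the side away from 0. Its nodes are within $2w\eta$ of $y_*$, and $2w\eta\le0.09\varepsilon$ if $c_0$ is small. By Cauchy's estimates, the $l$th term of the Taylor series of $\tilde P$ about $y_*$ is at most $(Cc_0w/l)^l$ at these nodes. So the Taylor polynomial of degree $r-1$ approximates $\tilde P$ there within $2(Cc_0)^r$. For small $c_0$ this is at most $\delta e^{-w}/4$.

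That Taylor polynomial has modulus 1 at $y_*$. By Step 1, $\tilde P$ has a residual of at least $\delta/2$ in the window, and hence so does $P$. Since $|P(y_0)|\le1$ and $2/\delta\le\Lambda^C$, we obtain (14).

*Step 3: conclusion.* Apply (14) to $P(y)=(H_j^TA_\kappa,-G_j)(y/(2\pi\mathrm i))$. By (11) and (12), its residuals are $|F_j(2\pi\mathrm il)|\le\|f_j\|\le CB$. Lemma 2 gives the second bound in (13), both for $G_j$ and for $H_j^TA_\kappa$. Finally,
$$(H_j(S)^T\kappa)(t)=\frac1{2\pi\mathrm i}\oint_{|s|=C_1k'}(H_j^TA_\kappa)(1/s)\,e^{st}ds,$$
which gives the first bound. □

Divide the half-plane $\mathrm{Re}\,s\ge1$ into the *cells*
$$D=D_{x,b}=\{x\le\mathrm{Re}\,s\le x+1,\ |\mathrm{Im}\,s-b|\le\tfrac12\},\qquad x=1,2,\dots,\quad b\in\mathbb Z.$$
Let $Y_D=\sup_D(\|\Xi\|+\|\Xi'\|)$. Let $\sigma_D$ be the minimum of the least singular value $\sigma_{\min}(\Xi_I(s))$, taken over $\partial D$ if $|I|=d$ and over $D$ if $|I|=d+1$.

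**Lemma 6** *If $N\ge d$, then $EY_D^4\le B^C$, and $P(\sigma_D\le\delta)\le(xB)^C\delta^{c_*}$ for a constant $c_*>0$.*

*Proof* Let $\tilde D$ be the $1/2$-neighborhood of $D$. Cauchy's estimates give $Y_D\le C\|\Xi\|_{L^2(\tilde D)}$, which proves the moment bound.

Put $\alpha=|I|-m\in\{1,2\}$. If an $|I|\times d$ matrix has least singular value at most $\delta$, then one column is within $\sqrt d\,\delta$ of the span of the others. Such matrices of norm at most $Y\ge1$ therefore have volume at most $CY^C\delta^\alpha$ in the real case, and at most $CY^C\delta^{2\alpha}$ in the complex case.

For real $s\in D$, the real matrix $\Xi_I(s)$ has density at most $(xB)^C$. For $\omega=\mathrm{Im}\,s\ne0$, the real and imaginary parts of a component of $\hat Z_j(s)$ have covariance determinant
$$\frac12\int_0^1\!\!\int_0^1e^{-2(t+t')\mathrm{Re}\,s}\sin^2\big(\omega(t-t')\big)\,dt\,dt'\ge cx^{-4}\min\{1,\omega^2\}.$$
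So the complex matrix $\Xi_I(s)$ has density at most $(xB/\min\{1,|\omega|\})^C$.

Suppose that $Y_D\le Y$ and $\sigma_D\le\delta\le\rho<1/2$. If the minimum is attained within $\rho$ of the real axis, then $\sigma_{\min}\le3Y\rho$ at one of $C\rho^{1-\alpha}$ fixed real points. Otherwise $\sigma_{\min}\le2Y\delta$ at one of $C\delta^{-\alpha}$ fixed points with $|\mathrm{Im}\,s|\ge\rho$. Hence
$$P(\sigma_D\le\delta)\le B^C/Y+(xBY)^C(\rho+\rho^{-C}\delta).$$
For small $\delta$, take $\rho=\delta^\gamma$ and $Y=\rho^{-\gamma}$ with a small constant $\gamma>0$. The remaining values of $\delta$ are covered by increasing $C$. □

**Lemma 7** *If $N\le d$, then outside an event of probability $CB^{-2}$,*
$$Q(k)\le Ck\big(\log B+h(k)\big)\quad\text{for all }k\ge1.\tag{15}$$

*Proof* It suffices to treat each $k$ with failure probability $C\Lambda^{-2}$, where $\Lambda=Bk$. By (11), $E\,\mathrm{tr}\,V\le NB^4\nu$, so we may assume $\log\det V\le Ck\log\Lambda$.

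Lemma 5 places $\{V\le1\}$ in a ball of radius $\Lambda^Ce^{Ck}$. Lemma 4 then gives $Q(k)\le Ck(k+\log\Lambda)$. This settles the case $N<d$, and also the case $k\le\log\Lambda$.

Now let $N=d$ and $k>\log\Lambda$. We show that $\{V\le1\}$ lies in a deterministic set of volume $e^{Ck\log\Lambda}$. By Lemma 6 and a union bound over cells, we may assume that $\|\Xi\|+\|\Xi'\|\le(\Lambda|s|)^C$ on $\mathrm{Re}\,s\ge1$, and that $\|\Xi^{-1}\|\le(\Lambda|s|)^C$ on all cell boundaries.

*Step 1: counting zeros.* Let $s_l$ be the zeros of $\det\Xi$ in $\mathrm{Re}\,s>1$, and put $w_l=s_l-1$. For a suitable integer $C'$, the function $\det\Xi(s)/(\Lambda s)^{C'}$ is bounded by 1 in this half-plane, and its modulus at $k+1$ is at least $\Lambda^{-C}$. Factoring out its Blaschke product gives
$$\sum_l\frac{2k\,\mathrm{Re}\,w_l}{|k+w_l|^2}\le\sum_l\log\Big|\frac{k+\bar w_l}{k-w_l}\Big|\le C\log\Lambda.$$
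Put $L_D=\max_{s\in D}k^2\,\mathrm{Re}\,s/(k+|s|)^2$, and let $n_D$ be the number of zeros in $D$. Call $D$ *active* if $n_D>0$ and $L_D>2\log\Lambda$. Active cells lie in $\{\mathrm{Re}\,s\ge2,\ |s|\le Ck^2\}$, and the last display gives
$$\sum_{\text{active}}n_DL_D\le Ck\log\Lambda,\qquad\sum_{\text{active}}n_D\le Ck.\tag{16}$$

*Step 2: decomposing a kernel.* Let $V(\kappa)\le1$, and let $K$ be a large fixed integer. By (12) and Laplace inversion, for $t\in[0,1]$,
$$S^K\kappa(t)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,s=1}s^{-K}\Xi^{-1}Fe^{st}ds-\sum_D\kappa_D(t),$$
where
$$\kappa_D(t)=\frac1{2\pi\mathrm i}\oint_{\partial D}\varphi_D(s)e^{-s(1-t)}ds,\qquad\varphi_D=s^{-K}\Xi^{-1}G(1/s).$$
Indeed, the integrals over the sides of the cells are absolutely summable, and interior sides cancel. The integral containing $F$ is bounded by $\Lambda^C$.

On cells meeting $|s|<C_1k'$, replace $G(1/s)$ in $\varphi_D$ by $-e^sF(s)$. By (12), this changes $\varphi_D$ by an analytic function, so $\kappa_D$ is unchanged. On the other cells use (13). In both cases,
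$$|\varphi_D(s)|\le\Lambda^C|s|^{-3}e^{CL_D}\quad\text{on }\partial D.$$
Cells without zeros contribute nothing. So the inactive cells contribute at most $\Lambda^C$ in total.

*Step 3: discretizing the active cells.* In an active cell the zeros are at distance at least $\Lambda^{-C}$ from the boundary, by the bounds on $\Xi^{-1}$ and $\Xi'$. Round them to a fixed grid of mesh $e^{-C''L_D}$. Let $q_D$ and $\tilde q_D$ be the monic polynomials with the original and the rounded zeros.

If $C''$ is large, replacing $\varphi_D$ by $\varphi_Dq_D/\tilde q_D$ changes $\kappa_D$ by at most 1 in the supremum norm. Since $\varphi_Dq_D$ is analytic, the new function lies in a space of exponential polynomials of complex dimension $dn_D$ that is determined by $\tilde q_D$. Its norm is at most $e^{CL_D}$.

There are at most $e^{Cn_DL_D}$ choices of $\tilde q_D$. For each choice, the relevant ball has a 1-net of size $e^{Cn_DL_D}$. There are at most $(Ck^4)^{Ck}$ choices of the active cells and their multiplicities. By (16), $S^K\kappa$ is therefore within $\Lambda^C$ of one of $e^{Ck\log\Lambda}$ deterministic functions.

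By the derivative bound in Lemma 2, the kernels attached to one such function form a set of diameter at most $\Lambda^C$ in $\mathcal P_k$. The union of these sets has volume at most $e^{Ck\log\Lambda}$, and Lemma 4 applies. □

**Lemma 8** *If $N\ge d+1$, then (15), with $h=1$, holds outside an event of probability $CB^{-2}$.*

*Proof* Define
$$X(s)=1+\|\Xi(s)\|^2+\|\Xi'(s)\|^2+\sigma_{\min}(\Xi_I(s))^{-c_*/4}$$
and, for a large constant $L$,
$$\Gamma(\omega)=\sup_{\mathrm{Re}\,s\ge1}\frac{X(s)}{|s-\mathrm i\omega|^L}\ge1,\qquad W=\sup_{\Omega\ge1}\frac1\Omega\int_{-\Omega}^\Omega\Gamma(\omega)d\omega.$$

*Step 1: a maximal inequality.* We show that $EW\le B^C$. Let $X_{x,b}=\sup_{D_{x,b}}X$. Lemma 6 gives $EX_{x,b}^2\le(xB)^C$. For $Y\ge1$, the truncation $\min\{X_{x,b},Y\}$ is a $CY^C$-Lipschitz function of $\Xi$ in $L^2(\tilde D_{x,b})$.

Shift $dZ$ by $g\,dt$, and let $\Xi_g$ be the resulting change in $\Xi$. Plancherel's theorem gives
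$$\sum_b\|\Xi_g\|^2_{L^2(\tilde D_{x,b})}\le CB^2\|g\|^2.$$
So the sum of the truncations over $|b|\le\Omega$ is $CBY^C\sqrt\Omega$-Lipschitz in $g$. By the Gaussian Poincaré inequality, this constant bounds its standard deviation. The mean error of each truncation is at most $(xB)^C/Y$. Thus $\bar X_\Omega=\Omega^{-1}\sum_{|b|\le\Omega}X_{x,b}$ satisfies
$$E|\bar X_\Omega-E\bar X_\Omega|\le(xB)^C\big(Y^C\Omega^{-1/2}+Y^{-1}\big).$$
Take $Y$ to be a small power of $\Omega$, and sum over dyadic $\Omega$. This gives $E\sup_\Omega\bar X_\Omega\le(xB)^{C_3}$, with $C_3$ independent of $L$. Since
$$\Gamma(\omega)\le C\sum_{x,b}x^{2-L}X_{x,b}(1+|b-\omega|)^{-2},$$
the choice $L=C_3+4$ yields $EW\le B^C$. Hence, outside an event of probability $B^{-2}$,
$$\int\Gamma\rho_k\,d\omega\le CkW\le kB^C\quad\text{for all }k.\tag{17}$$
In particular, $\Xi_I$ has full column rank on $\mathrm{Re}\,s\ge1$, and $\Gamma$ is finite everywhere.

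*Step 2: the data control the kernel.* We claim that there are constants $K\in\mathbb N$ and $\gamma>0$ such that
$$\int\Gamma(\omega)^{-4\gamma}|\mathfrak m_\kappa(\omega)|^2d\omega\le CB^2V(\kappa),\qquad\mathfrak m_\kappa(\omega)=\int_0^1(1-t)^K\kappa(t)e^{-\mathrm i\omega t}dt.\tag{18}$$

Let $\Phi=(\Xi_I^*\Xi_I)^{-1}\Xi_I^*$. Let $\Delta$ be the vector of signed maximal minors of $\Xi_I$. It is analytic, $\Delta^T$ spans the left null space of $\Xi_I$, and $|\Delta|\ge\sigma_{\min}(\Xi_I)^d$. Differentiating $\Phi\Xi_I=I$ gives $(\bar\partial\Phi)\Xi_I=0$. Hence $\bar\partial\Phi=\beta\Delta^T$ for a vector function $\beta$.

The quantities $\|\Phi\|$, $|\Delta|$ and $|\beta|$ are at most $CX^\gamma$ for a constant $\gamma$. Fix $\omega$ and an integer $K_1\ge\gamma L$. All three are then at most $C\Gamma(\omega)^\gamma|s-\mathrm i\omega|^{K_1}$. Take $K=2K_1+4$. By Laplace inversion and (12),
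$$\mathfrak m_\kappa(\omega)=\frac{K!\,e^{-\mathrm i\omega}}{2\pi\mathrm i}\int_{\mathrm{Re}\,s=2}\frac{e^s\Phi F_I+\Phi G_I(1/s)}{(s-\mathrm i\omega)^{K+1}}\,ds.$$
Put
$$\mathcal F(\omega)=\int\frac{|F_I(1+\mathrm i\omega')|+|F_I(2+\mathrm i\omega')|}{1+(\omega-\omega')^2}\,d\omega'.$$
The term containing $F_I$ is at most $C\Gamma^\gamma\mathcal F$. By Stokes' theorem, the term containing $G_I$ is at most the area integral
$$C\iint_{\mathrm{Re}\,s\ge2}\frac{|\beta(s)||\Upsilon(s)|}{|s-\mathrm i\omega|^{K+1}},\qquad\Upsilon=\Delta^TG_I(1/s)=-e^s\Delta^TF_I.$$

The first expression for $\Upsilon$ shows that it is analytic and $O(|s|^{K_1})$ on $\mathrm{Re}\,s\ge1$. Apply Cauchy's formula in this half-plane to $\Upsilon(s)(s-\mathrm i\omega)^{-K_1-2}$, using the second expression on the boundary. This gives
$$|\Upsilon(s)|\le C\Gamma^\gamma\mathcal F\,|s-\mathrm i\omega|^{K_1+2},\qquad\mathrm{Re}\,s\ge2.$$
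The integrand above is therefore at most $C\Gamma^{2\gamma}\mathcal F|s-\mathrm i\omega|^{-3}$. Hence $|\mathfrak m_\kappa|\le C\Gamma^{2\gamma}\mathcal F$. Young's inequality, Plancherel's theorem and (11) give (18).

*Step 3: a density.* Give $\mathcal P'=(1-t)^K\mathcal P_k\subset\mathcal P_{k+K}$ the $L^2$ norm, and write $g=(1-t)^K\kappa$. The real and imaginary parts of the components of $(2\pi)^{-1/2}\mathfrak m_\kappa(\omega)$ are linear forms $\langle g,v_{\omega,l}\rangle$, $1\le l\le2d$. Put $u=v/|v|$, and let $\mu$ be the measure $|v_{\omega,l}|^2d\omega$ on the pairs $(\omega,l)$.

By Plancherel's theorem, $\int uu^Td\mu=I$, so $\mu$ has mass $\nu$. By Lemma 2 and (17), $\int\Gamma\,d\mu\le\nu B^C$.

Draw $u_1,\dots,u_\nu$ with density $\mathcal D^2/\nu!$ with respect to $\mu^{\otimes\nu}$, where $\mathcal D=|\det(u_1,\dots,u_\nu)|$. By the Cauchy–Binet formula, this is a probability law with marginals $\mu/\nu$. Write $E_u$ for its expectation. Then
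$$\varpi'(g)=E_u\Big[\mathcal D\prod_{l=1}^\nu\frac1{\pi(1+\langle g,u_l\rangle^2)}\Big]$$
is a deterministic probability density on $\mathcal P'$. Since $E_u\mathcal D^{-2}\le\nu^\nu/\nu!\le e^\nu$, Jensen's inequality and (18) give
$$\begin{aligned}-\log\varpi'(g)&\le C\nu+\int\log(1+\langle g,u\rangle^2)\,d\mu\\&\le C\nu+4\gamma\int\log\Gamma\,d\mu+\int\log(1+\Gamma^{-4\gamma}\langle g,u\rangle^2)\,d\mu\\&\le C\nu\log B+\nu\log(1+V(\kappa)/\nu).\end{aligned}$$

It remains to transfer this density to $\mathcal P_k$. The least norm of a monic polynomial of degree $l$ on $[0,1]$ is $\varrho_l=(l!)^2/((2l)!\sqrt{2l+1})$, and $\varrho_{l+1}\ge\varrho_l/4$. By Gram–Schmidt, the map $\kappa\mapsto g$ has Jacobian at least $\prod_{l<k}(\varrho_{l+K}/\varrho_l)^d\ge4^{-K\nu}$. So the induced density on $\mathcal P_k$ satisfies the hypothesis of Lemma 4 with $A=Ck\log B$.

*Step 4: the determinant.* On $[0,1]$, the functions $f_j$ do not change if $\kappa$ is set to zero after time 1. Hence
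$$\sum_j\|f_j\|^2\le C\int\Gamma(\omega)\Big|\int_0^1e^{-t}\kappa(t)e^{-\mathrm i\omega t}dt\Big|^2d\omega.$$
Multiplication by $e^{-t}$ on $[0,1]$ convolves the Fourier transform with a fixed Schwartz function, and this preserves the bound $C\rho_k$ of Lemma 2. Summing over an orthonormal basis and using (11) and (17) gives $\mathrm{tr}\,V\le\nu B^C$. Thus $\log\det V\le Ck\log B$.

Now apply Lemma 4 with $\Lambda=Bk$, and sum the failure probabilities over $k$. □

### 3.3 Main results

The first theorem does not require Assumption 2.

**Theorem 9** *Under Assumption 1, fix $n\ge1$ and $i$, and let the inputs be dithered on $[0,t_n]$. Then*
$$\limsup_{k\to\infty}\frac{Q_{n,i}(k)}{kh(k)}<\infty\quad a.s.$$
*If $N\le m+1$, then also*
$$\lim_{\varepsilon\to0}\limsup_{k\to\infty}P\big(Q_{n,i}(k)\le\varepsilon kh(k)\big)=0.$$
*In that case, if $\lambda=0$ and $\psi(k)=o(kh(k))$, then $\inf_{p,q}\mathrm{LIC}_{n,i}(p,q)=-\infty$ a.s., whatever the value of $\xi(t_n)$. This applies in particular to $\psi(k)=k$.*

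*Proof* First let $z_j=Z_j$, so that Assumption 2 holds with $M_j=I$. The upper bound follows from Lemmas 7 and 8 on letting $B\to\infty$. The lower bound is Lemma 3 with $\lambda'=0$.

In general, $(z_1,\dots,z_N)$ is a Wiener process plus an adapted drift that is a.s. square integrable on $[0,t_n]$. The law of such a process is absolutely continuous with respect to Wiener measure [18, Chap. 7]. For $k\ge\bar k$, the variable $Q_{n,i}(k)-J_{n,i}(\bar\theta)=-\min J_{n,i}$ is the same functional of the data as in the Wiener case. Absolute continuity preserves both assertions, and $J_{n,i}(\bar\theta)$ does not depend on $k$.

For the last assertion, $\mathrm{LIC}_{n,i}(k,k)=J_{n,i}(\bar\theta)-Q_{n,i}(k)+o(kh(k))$. This tends to $-\infty$ in probability, and hence a.s. along a subsequence. □

**Theorem 10** *Let Assumptions 1 and 2 hold, and suppose that $\xi(t)/\log t\to\infty$, $\xi(t)/t\to0$ and $U(t)\to\infty$.*

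1. *If $\psi(k)=k$ and $h(U(t))=o(\xi(t))$, then Algorithm 1 is strongly consistent for every $\lambda\ge0$. The same holds for $\psi(k)=kh(k)$ and $U\equiv\infty$.*
2. *Let $\psi(k)=k$ and $M_1=\dots=M_N$. Suppose that $\lambda=0$ and $h(U(t))/\xi(t)\to\infty$, or that $\lambda>0$ and $h(\min\{U(t),\sqrt t\})/\xi(t)\to\infty$. Then, for each fixed pair $(p,q)$, the probability that it minimizes (3) tends to zero.*
3. *With $\psi(k)=k$, $\lambda=0$ and $U\equiv\infty$, Algorithm 1 is strongly consistent if and only if $N\ge m+2$.*

*Proof* *Part 1.* Apply Lemmas 7 and 8 with $B=B_0(1+t_n)^{C_0}$. Since $t_n\ge cn$, the Borel–Cantelli lemma gives, a.s. for all large $n$,
$$Q_{n,i}(k)\le Ck(\log t_n+h(k))\quad\text{for all }k.\tag{19}$$
In both cases of part 1, it follows that
$$\sup_{1\le k\le U(t_n)}\frac{Q_{n,i}(k)}{\psi(k)\xi(t_n)}\to0.\tag{20}$$

Let $p+q>\bar k$ and $k=\max\{p,q,\bar k\}$. Step 1 of the algorithm gives $J_{n,i}(\theta_{n,i}(\bar p,\bar q))\le J_{n,i}(\bar\theta)+\lambda|\bar\theta|^2$. Therefore
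$$\mathrm{LIC}_{n,i}(p,q)-\mathrm{LIC}_{n,i}(\bar p,\bar q)\ge-Q_{n,i}(k)-\lambda|\bar\theta|^2+c\,\psi(p+q)\xi(t_n).$$
By (20), for large $n$ this is positive for all such pairs in the search range. If $\bar k=0$, the proof of part 1 is complete.

For the remaining pairs we need excitation. We work in the original time scale, at order $(\bar k,\bar k)$. For a unit vector $\theta$,
$$\theta^T\phi_i(t)=\int_0^tg_\theta(t-s)^TdZ_i(s).$$
The kernel $g_\theta$ is linear in $\theta$, is nonzero on $[0,1]$, and grows at most polynomially. Given the past at an integer time $l$, the variable $\int_l^{l+1}(\theta^T\phi_i)^2$ is a quadratic Gaussian polynomial with mean at least $c$. By Lemma 1, it exceeds some $c'>0$ with conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives
$$P\Big(\int_0^l(\theta^T\phi_i)^2<c'l/4\Big)\le e^{-l/8}.$$
Almost surely, $\int_0^l|\phi_i|^2\le l^C$ for large $l$. A net of polynomial size on the unit sphere then gives $\lambda_{\min}(\int_0^t\phi_i\phi_i^T)\ge ct$ for large $t$. By (7), $V(\theta)\ge ct_n|\theta|^2$, where parameters are identified with kernels.

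The Cauchy–Schwarz inequality gives, for every $\theta$ of order $(\bar k,\bar k)$,
$$J_{n,i}(\theta)-J_{n,i}(\bar\theta)\ge\tfrac12V(\theta-\bar\theta)-2Q_{n,i}(\bar k).\tag{21}$$
If $p+q\le\bar k$ and $(p,q)\ne(\bar p,\bar q)$, then $p<\bar p$ or $q<\bar q$. Every $\theta$ of order $(p,q)$ then omits a nonzero coefficient of $\bar\theta$. So the right side of (21) is at least $ct_n$, which dominates the difference of the penalties. Finally, (21) at the true order gives $|\theta_{n,i}(\bar p,\bar q)-\bar\theta|^2=O(\log t_n/t_n)$.

*Part 2.* The hypothesis forces $N\le d$. Let $k_0=\deg M_1$. Choose integers $k_n\le U(t_n)-k_0$ with $h(k_n)/\xi(t_n)\to\infty$, and with $k_n^2\le t_n$ if $\lambda>0$.

In rescaled time, $\kappa*dZ_j=(M_1(t_nS)^T\kappa)*dz_j$ for every $j$. Thus each $\kappa\in\mathcal P_{k_n}$ defines a vector $\theta$ of order $(k_n+k_0,k_n+k_0)$ with
$$|\theta|^2\le C\sum_l|\kappa^{(l)}(0)|^2t_n^{-2(l+1)}.$$
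Use $\bar\theta+\theta$ as a competitor in Step 1 of the algorithm. With $\lambda'=2C\lambda$ in Lemma 3, we obtain
$$\mathrm{LIC}_{n,i}(k_n+k_0,k_n+k_0)-J_{n,i}(\bar\theta)\le-Q^\circ(k_n)+2\lambda|\bar\theta|^2+2(k_n+k_0)\xi(t_n).$$
By Lemma 3, the right side is below $-\xi(t_n)$ with probability tending to 1. For a fixed pair, the corresponding difference is at least $-O(\log t_n)$ by (19). This proves part 2.

*Part 3.* If $N\ge m+2$, then $h=1$ and part 1 applies. Otherwise Theorem 9 shows that a.s. there is no minimizer. □

The last theorem covers general feedback. Put $R(t)=2+t+\sum_j\int_0^t|z_j|^2$. Let $\lambda_{n,i}$ be the smaller of the least eigenvalues of $\sum_j\int_0^{t_n}c_j\phi_j\phi_j^T$ at the orders $(\bar p,\bar k)$ and $(\bar k,\bar q)$, with $\lambda_{n,i}=\infty$ if $\bar k=0$. Condition (22) below has the form of the cooperative excitation condition of [6], but involves no upper bound.

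**Theorem 11** *Under Assumption 1, let the inputs be dithered on $[0,t_1]$ and arbitrary afterwards. Suppose that, for every $i$,*
$$\frac{\log R(t_n)}{\xi(t_n)}\to0,\qquad\frac{\xi(t_n)}{\lambda_{n,i}}\to0\quad a.s.\tag{22}$$
*Then Algorithm 1 with $\psi(k)=k^2$ and $U\equiv\infty$ is strongly consistent for every $N\ge1$ and $\lambda\ge0$.*

*Proof* Give $\mathcal P_k$ the norm of $L^2[0,t_1]$. Apply Lemma 5 to a single Wiener record on $[0,t_1]$, sum the failure probabilities over $k$, and let $B\to\infty$. By absolute continuity, there is an a.s. finite random $B$ such that
$$\|\kappa\|^2\le(Bk)^Ce^{Ck}\int_0^{t_1}(\kappa*dz_i)^2ds\quad\text{for all }k\text{ and all }\kappa\in\mathcal P_k.$$
By (7), for all large $n$ and all $k$, the set $\{V\le1\}$ lies in the ball of radius $ne^{Ck}$.

Lemma 2 bounds $|\kappa|+|\kappa'|$ on $[0,t_n]$ by $(2+t_n)^{Ck}\|\kappa\|$. Hence $\log\det V\le Ck^2\log R(t_n)$. Lemma 4 with $\Lambda=nk$ and the Borel–Cantelli lemma give, a.s. for all large $n$,
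$$Q_{n,i}(k)\le Ck^2\log R(t_n)\quad\text{for all }k.$$
Thus (20) holds, and it excludes all pairs with $p+q>\bar k$ as before.

For the remaining pairs, $\theta-\bar\theta$ has order $(\bar p,\bar k)$ or $(\bar k,\bar q)$. So $V(\theta-\bar\theta)\ge\lambda_{n,i}|\theta-\bar\theta|^2$. Now (21) and (22) exclude the false pairs and give convergence of the parameter estimate. □

**Remark 2** If $N\le m$ and $\lambda=0$, Theorem 9 shows that the square in Theorem 11 cannot be replaced by any $\psi(k)=o(k^2)$.

## 4 An example

**Example 1** Let each sensor observe the following unstable plant with a stabilizing controller:
$$dy_i=(y_i+u_i)dt+dv_i,\qquad du_i=-(4y_i+3u_i)dt+dr_i.$$
The true order is $(1,1)$. Since $\det M_i(z)=(1+z)^2$, Assumption 2 holds. Take $a_{ij}=1/N$, $t_n=n$, $\psi(k)=k$ and $\xi(t)=t^{1/3}$. Theorem 10 gives the following conclusions.

- One sensor is strongly consistent with $U(t)=\lfloor t^{1/4}\rfloor$. With $U(t)=\lfloor t^{2/5}\rfloor$, its order estimate diverges in probability for every $\lambda\ge0$.
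- Two sensors are strongly consistent with $U(t)=\lfloor\exp(t^{1/4})\rfloor$. With $U(t)=\lfloor\exp(t^{2/5})\rfloor$ and $\lambda=0$, their estimates diverge in probability.
- Three sensors are strongly consistent with no restriction on the order.

Each sensor here is fully excited on its own. The benefit of cooperation therefore differs from the one in [3, 6], where the sensors supply each other's missing excitation. Here they suppress each other's spurious models.

## 5 Concluding remarks

For continuously observed systems with dithered inputs, the number of sensors decides whether parameter counting is valid at all orders. The overfit has order $k^2$ with at most $m$ sensors, has order $k\log k$ with $m+1$ sensors, and is $O(k)$ with $m+2$ or more. For linear non-explosive loops and exact least squares, this determines when the criterion of [6] can be used without an upper bound. For general feedback, a quadratic penalty works after an initial dithered interval, under cooperative excitation.

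Several questions remain. We have not found the constants in the growth laws, and our lower bounds hold only in probability. Our consistency results do not cover weights $\xi(t)=O(\log t)$. We have also not decided whether a fixed regularization $\lambda>0$ makes the unrestricted criterion with a linear penalty consistent when $N=m+1$.
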